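\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{A Higher-Order Algorithm for Quantizing Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lybrand and Saab showed that a neuron with $N$ weights can be quantized on $m$ Gaussian samples with relative error of order $\sqrt{m/N}\log N$, and they asked whether an extension of their greedy method could have a faster rate. Later guarantees improve the logarithm but keep the square root. For every integer $r\ge1$ we give a deterministic algorithm with relative error $O_r((m/N)^{r+1/2})$, for the ternary alphabet or any other equispaced one. It costs $O(Nm)$ operations per neuron, after a preprocessing step of cost $2^{O(rm)}N\log N$ that is shared by the whole layer. When $m=O(\log N)$ it reaches error $\exp(-\log^2N/m)$ in polynomial time, a rate previously known for balancing Gaussian vectors when $m=O(\sqrt{\log N})$. We also show that no one-pass rule can beat the square root, and that the exponent $rm$ in the cost is optimal in general if the short integer solution problem is exponentially hard.
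\end{abstract}

\noindent\textbf{Keywords:} quantization, neural networks, discrepancy theory, random subset sums, Gaussian noise stability

\section{Introduction}

A trained neural network is cheaper to store and to evaluate once its weights are replaced by elements of a small alphabet. Rounding each weight separately can change the output a great deal. A wide layer, however, has many more weights than there are samples on which its output must be preserved, so rounding errors can be made to cancel. We study how much cancellation an algorithm can find, and at what cost.

Let the rows of $X\in\R^{m\times N}$ be the samples, and let $w\in[-1,1]^N$ be a neuron. The main theorem of Lybrand and Saab \cite{LS} concerns their greedy path-following quantizer (GPFQ). Suppose $X$ has independent centered Gaussian entries of equal variance, and $w$ is independent of $X$ with entries bounded away from $\{-1,0,1\}$. Then GPFQ finds $q\in\{-1,0,1\}^N$ such that, with high probability,
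\begin{equation}\label{eq:LS}
\frac{\|Xw-Xq\|_2}{\|Xw\|_2}\lesssim\frac{\sqrt m\,\log N}{\|w\|_2}.
\end{equation}
Call $w$ \emph{generic} if $\|w\|_2$ is of order $\sqrt N$. For such neurons \eqref{eq:LS} decays like the square root of $m/N$. In signal processing, higher-order $\Sigma\Delta$ schemes attain any prescribed power of the oversampling ratio. Lybrand and Saab close their paper by asking whether an extension of GPFQ, possibly a somewhat more expensive one, can likewise achieve faster decay.

\subsection{Contributions}
We answer this question in the model of \cite{LS}, without the separation hypothesis on the weights.
\begin{itemize}
\item Theorem \ref{thm:main} replaces the factor $\log N$ in \eqref{eq:LS} by $(C_0rm/N)^r$, where $C_0$ is a universal constant and the order $r$ is chosen by the user. The algorithm follows a greedy stage by lookups in precomputed tables. The tables depend only on $X$ and cost $2^{O(rm)}N\log N$ operations. Each neuron then costs $O(Nm)$ operations, as it does for GPFQ.
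\item The order may grow with $N$. Corollary \ref{cor:regimes} gives error $\exp(-\log^2N/m)$ in polynomial time whenever $m=O(\log N)$. The largest order gives error $e^{-\Theta(N/m)}$, which is the best possible rate.
\item The greedy stage needs no preprocessing, and by itself it replaces $\log N$ in \eqref{eq:LS} by $1/\sqrt{\log(N/m)}$, for every $m$ (Theorem \ref{thm:linear}).
\item Theorem \ref{thm:lower} shows that GPFQ itself satisfies neither improvement, so the algorithm had to change. Theorem \ref{thm:sis} shows that reaching order $r$ in time $2^{o(rm)}\mathrm{poly}(N)$ would give a subexponential algorithm for the short integer solution problem.
\end{itemize}
As in \cite{LS}, the guarantees are for the first layer. Our constants are large and unoptimized, and we do not propose the tables as a practical method for large $m$.

\section{Notation}

The letters $C,c$ stand for positive universal constants that may vary between occurrences, and $x\lesssim y$ means $x\le Cy$. We fix one sufficiently large universal constant $C_0\ge10^5$. Logarithms are natural unless a base is shown. The columns of a matrix $X$ are $X_t$, and for a set $S$ of indices we put $X_S:=\sum_{t\in S}X_t$. We write $\gamma$ for the standard Gaussian measure on $\R^m$ and $Q(x,h):=x+[-h,h]^m$ for a cube. The point of $h\Z^m$ nearest to $x$, with ties rounded up, is $[x]_h$.

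The alphabet $\Ac$ is an arithmetic progression with $M\ge2$ terms and step $\delta$. The case treated in \cite{LS} is $\Ac=\{-1,0,1\}$, $\delta=1$. Upper bounds on cost count arithmetic operations, comparisons, roundings and array accesses. Our algorithms only form linear combinations of columns, round them to grids and compare norms.

\section{Background}

Zhang, Zhou and Saab \cite{ZZS} extended \eqref{eq:LS} to general alphabets and further distributions, removed the separation hypothesis, and proved $\|Xw-Xq\|_2\lesssim\sigma\delta m\sqrt{\log N}$ for Gaussian entries of variance $\sigma^2$. There are related guarantees for a stochastic version of GPFQ \cite{ZS}, for rounding after a preprocessing of the weights \cite{MS}, and for OPTQ and Qronos \cite{ZZCS}. In the Gaussian model none of these bounds falls below the order $\sigma\delta m$, which corresponds to relative error $\sqrt{m/N}$.

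The case $w=0$, $\Ac=\{-1,1\}$ is the vector balancing problem of discrepancy theory; take $\sigma=1$ in this paragraph. Worst-case theorems, including the recent solution of the Koml\'os conjecture \cite{GFL}, bound $\|Xq\|_\infty$ by a multiple of the largest column norm, so they too stop at the square-root rate. For Gaussian columns much better signs exist: the optimum is about $\sqrt N\,2^{-N/m}$ \cite{TMR}. Finding them is the difficulty. For $m=1$, the differencing method of Karmarkar and Karp \cite{KK} reaches $\exp(-c\log^2N)$. Turner, Meka and Rigollet \cite{TMR} obtained $\exp(-c\log^2N/m)$ in randomized polynomial time for $m=O(\sqrt{\log N})$. Theirs is the closest result to ours that we know. We extend its range to $m=O(\log N)$, allow arbitrary $w$, and obtain it as one point of a tradeoff between time and accuracy that holds in every dimension.

For larger $m$ the benchmark for online algorithms is the discrepancy $O(\sqrt m)$ of Bansal and Spencer \cite{BS}. Gamarnik, K{\i}z{\i}lda\u{g}, Perkins and Xu \cite{GKPX} found a barrier for stable algorithms a factor $\sqrt{\log(N/m)}$ below it. K{\i}z{\i}lda\u{g} and Li \cite{KL} show that an efficient offline algorithm gains the corresponding factor over online ones in random matrix discrepancy, and they note the parallel with the symmetric binary perceptron. The logarithmic gain in Theorem \ref{thm:linear} is therefore not a new phenomenon. That theorem provides it in linear time, for all neurons and all aspect ratios, in the Euclidean norm. Vafa and Vaikuntanathan \cite{VV} proved that a polynomial gain in polynomial time, for general $m$, would break worst-case lattice assumptions. Our Theorem \ref{thm:sis} adapts their ideas to track the dependence on $r$.

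Two ingredients of our algorithm have a long history. Rounding a fractional solution and repairing the error with a subset sum of other random columns goes back to work on random integer programs \cite{DF,BDHT}. Gaining a fixed number of digits each time the number of summands doubles is the principle behind \cite{KK} and behind the algorithms of Blum, Kalai and Wasserman \cite{BKW} and Wagner \cite{W}. Lyubashevsky \cite{Ly} and Flaxman and Przydatek \cite{FP} applied it to dense modular subset sum.

In a finite group, distinct nonempty subset sums of uniform elements are pairwise independent. Gaussian subset sums are correlated. The second moment method, used for them in \cite{BDHT,BCC}, then loses a factor exponential in $m$ unless the correlations are kept small. We use instead Neeman's multivariate form \cite{Ne} of Borell's noise stability theorem. It implies that the subset sums of $2k$ Gaussian vectors hit any given set of Gaussian measure $e^{-k/32}$ with high probability, whatever the dimension and the shape of the set (Lemma \ref{lem:hit}). Together with the construction of the tables below, this is what gives the cost $2^{O(rm)}$.

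\section{Algorithm and Intuition}\label{sec:alg}

We work under the following assumption.

\begin{assumption}\label{ass}
The entries of $X\in\R^{m\times N}$ are independent $\Nc(0,\sigma^2)$ variables, with $\sigma$ known. The neuron $w$ is independent of $X$, and its entries lie in $[\min\Ac,\max\Ac]$.
\end{assumption}

By conditioning we treat $w$ as deterministic. We describe the algorithm for $\sigma=\delta=1$. In general one first divides $X$ by $\sigma$, and $w$ and $\Ac$ by $\delta$.

Let $q^0_t$ be the largest element of $\Ac\setminus\{\max\Ac\}$ that is at most $w_t$, and put $a:=w-q^0\in[0,1]^N$. Any entry of $q^0$ can be \emph{raised} by one without leaving the alphabet. If $q$ is obtained by raising the entries in a set $S$, then
\[
Xw-Xq=Xa-X_S .
\]
So we must approximate $Xa$ by a subset sum of the columns. Let $I_1$ consist of the first $\lfloor N/3\rfloor$ indices, $I_2$ of the next $\lfloor N/3\rfloor$, and $R$ of the rest. A greedy stage uses $I_1$ or $I_2$, and the tables use $R$.

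\paragraph{The greedy stage.}
Let $I$ be whichever of $I_1,I_2$ has the smaller value of $\sum_{t}a_t^2$. Given an integer $K\ge3$, take $B:=\lfloor N/(3K)\rfloor$ disjoint blocks $I^{(1)},\dots,I^{(B)}\subset I$ of $K$ consecutive indices, and run
\begin{equation}\label{eq:greedy}
u_0:=Xa,\qquad
v_j:=\argmin_{v\in\{0\}\cup\{X_t\,:\,t\in I^{(j)}\}}\|u_{j-1}-v\|_2,\qquad
u_j:=u_{j-1}-v_j .
\end{equation}
Entry $t$ is raised when $X_t$ is chosen. This costs $O(Nm)$ operations and leaves the error $u_B$.

\paragraph{Tables and lookups.}
Given an integer $k$ with $1024m\le k\le N/24$, set
\[
Y:=\frac X{\sqrt k},\qquad L:=e^{k/(128m)}\ge e^8,\qquad h_j:=L^{-j},\qquad
J:=\Big\lfloor\log_2\frac N{12k}\Big\rfloor\ge1,
\]
and let $\Lambda:=\{z\in\Z^m:\|z\|_2\le2L\sqrt m\}$. A \emph{table of level $j\ge1$} with \emph{support} $P\subset R$ assigns to each \emph{key} $y\in h_j\Lambda$ a set $T(y)\subset P$ such that
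\begin{equation}\label{eq:table}
\|y-Y_{T(y)}\|_\infty\le h_j/2 .
\end{equation}
A \emph{chain of depth $j$} is a sequence of tables $T_1,\dots,T_j$ of levels $1,\dots,j$ with disjoint supports. A chain expands a target $x$ digit by digit:
\begin{equation}\label{eq:lookup}
x_0:=x,\qquad S_i:=T_i([x_{i-1}]_{h_i}),\qquad x_i:=x_{i-1}-Y_{S_i},\qquad F(x):=S_1\cup\dots\cup S_j .
\end{equation}

\begin{lemma}\label{lem:lookup}
For a chain of depth $j\ge1$ and any $x$ with $\|x\|_2\le\sqrt m$, the recursion \eqref{eq:lookup} is well defined and $\|x-Y_{F(x)}\|_\infty\le h_j$.
\end{lemma}
\begin{proof}
Suppose $\|x_{i-1}\|_2\le h_{i-1}\sqrt m$, as is true for $i=1$. Then $[x_{i-1}]_{h_i}$ has Euclidean norm at most $h_i(L+\frac12)\sqrt m$, so it is a key of $T_i$. The rounding and \eqref{eq:table} each contribute at most $h_i/2$, whence $\|x_i\|_\infty\le h_i$ and $\|x_i\|_2\le h_i\sqrt m$. The sets $S_i$ are disjoint, so $x_j=x-Y_{F(x)}$.
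\end{proof}

To finish quantizing a neuron, we apply a chain of depth $J$ to $x=u_B/\sqrt k$ and raise the entries in $F(x)$. If $\|x\|_2>\sqrt m$, or if the construction below fails, this step is skipped.

\paragraph{Building the tables.}
A cube of side $h_{j+1}$ has Gaussian measure at most $L^{-(j+1)m}$, so a direct search for the entries of a table gets more expensive at every level. Suppose, however, that we have a spare chain of depth $j$. A new subset sum then need not land in one tiny cube. It may land in any of about $L^{jm}$ translates of that cube, because the spare chain can supply the translation exactly. The union of the translates has measure about $L^{-m}$, whatever $j$ is. The price is that each level uses twice as many columns as the one before.

To make this precise, cut $R$ into \emph{packets} of $2k$ indices and each packet into $k$ pairs. A \emph{selection} from a packet is one of the $2^k$ sets containing exactly one index of each pair. The following recursive procedure returns a table.
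\begin{itemize}
\item $\textsc{Build}(1)$. Take the next unused packet. For each $y\in h_1\Lambda$, search for a selection $S$ with $\|y-Y_S\|_\infty\le h_1/2$, and set $T(y):=S$.
\item $\textsc{Build}(j+1)$, for $j\ge1$. Call $\textsc{Build}(1),\dots,\textsc{Build}(j)$ to obtain a new \emph{helper} chain of depth $j$, with map $F$. Take the next unused packet. For each $y\in h_{j+1}\Lambda$, search for a selection $S$ such that
\begin{equation}\label{eq:test}
g:=[y-Y_S]_{4h_j}\in[-1,1]^m\qquad\text{and}\qquad\|y-Y_S-Y_{F(g)}\|_\infty\le h_{j+1}/2,
\end{equation}
and set $T(y):=S\cup F(g)$.
\end{itemize}
The searches made with one packet form an \emph{attempt}. If some key has no suitable selection, the attempt fails, and it is repeated with the next unused packet and the same helper. The support of the table consists of all packets consumed during the call, including those of the helper.

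The preprocessing step calls $\textsc{Build}(1),\dots,\textsc{Build}(J)$, and it fails if the packets run out. Every returned table satisfies \eqref{eq:table} by construction. Successive calls consume different packets, so they do produce chains. Nothing in this step depends on $w$.

\section{Main Results}

The upper bounds in this section are consequences of Theorems \ref{thm:tech} and \ref{thm:greedy}, whose proofs occupy Section \ref{sec:core}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $r\ge1$ be an integer with $\theta:=C_0rm/N\le1$. Run the algorithm of Section \ref{sec:alg} with $K=3$ and $k=1024rm$. It uses $2^{O(rm)}N\log N$ operations to preprocess $X$ and $O(Nm)$ operations per neuron. With probability at least $1-Ce^{-cN}$, its output $q\in\Ac^N$ satisfies
\begin{equation}\label{eq:abs}
\|Xw-Xq\|_\infty\le\tfrac12\,\sigma\delta\sqrt m\;\theta^{2r}.
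\end{equation}
If $w\ne0$, then with probability at least $1-Ce^{-cN}-\theta^{rm}$,
\begin{equation}\label{eq:rel}
\frac{\|Xw-Xq\|_2}{\|Xw\|_2}\le\frac{\delta\sqrt m}{\|w\|_2}\Big(\frac{C_0rm}N\Big)^{r}.
\end{equation}
\end{theorem}
\begin{proof}
We have $24k/N\le\theta/4$ and $k/(100m)\ge10r$. Theorem \ref{thm:tech} therefore gives the costs and the bound
\[
\|Xw-Xq\|_\infty\le32\,\sigma\delta\sqrt{rm}\,(\theta/4)^{10r}\le\tfrac12\,\sigma\delta\sqrt m\,\theta^{2r}.
\]
In particular $\|Xw-Xq\|_2\le\frac12\sigma\delta m\theta^{2r}$. Since $Xw\sim\Nc(0,\sigma^2\|w\|_2^2I)$, Lemma \ref{lem:gauss}(ii) shows that $\|Xw\|_2\ge\frac12\theta^r\sigma\sqrt m\|w\|_2$ outside an event of probability at most $\theta^{rm}$. Dividing gives \eqref{eq:rel}.
\end{proof}

For a generic neuron and fixed $r$, the right side of \eqref{eq:rel} is of order $(m/N)^{r+1/2}$. The requirement $N\ge C_0m$ loses nothing in comparison with \eqref{eq:LS}, which for smaller $N$ is satisfied by $q=0$. Next we let $r$ grow.

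\begin{corollary}\label{cor:regimes}
Under Assumption \ref{ass}, each of the following is achieved with probability at least $1-Ce^{-cN}$.
\begin{enumerate}
\item[(a)] If $D\ge1$, $m\le D\log N$, and $N$ is large in terms of $D$, then $N^{O(D)}$ operations give
\[
\|Xw-Xq\|_\infty\le\sigma\delta\exp(-\log^2N/m).
\]
\item[(b)] If $N\ge eC_0m$, then $2^{O(N)}$ operations give $\|Xw-Xq\|_\infty\le\sigma\delta\sqrt m\,e^{-cN/m}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a) take $r=\lceil\log N/m\rceil+1$. Then $rm\le3D\log N$, so $\theta\le N^{-1/2}$ for large $N$, and $\sqrt m\,\theta^{2r}\le N^{1-r}\le\exp(-\log^2N/m)$. For (b) take $r=\lfloor N/(eC_0m)\rfloor$. Then $\theta\le1/e$ and $2r\ge N/(eC_0m)$.
\end{proof}

\begin{remark}
The two extensions of \eqref{eq:LS} in \cite{LS} improve as well. First, suppose $X=ZG$, where $Z\in\R^{m\times d}$ is known and has orthonormal columns, and $G\in\R^{d\times N}$ is Gaussian. Then $\|X(w-q)\|_2=\|G(w-q)\|_2$. Running the algorithm on $G=Z^TX$ replaces $m$ by $d$ in \eqref{eq:rel} and in the exponent of the cost.

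Second, let $X=U\Sigma V^T$ be a thin singular value decomposition, and let $z=Vg$ be a new sample, with $g\sim\Nc(0,\sigma_z^2I_m)$. Then $|z^T(w-q)|\le\|g\|_2\|X(w-q)\|_2/s_{\min}(X)$. With probability at least $1-Ce^{-cm}$ we have $\|g\|_2\le2\sigma_z\sqrt m$ and $s_{\min}(X)\ge\sigma\sqrt N/2$ (see \cite{V}), and then \eqref{eq:abs} gives
\[
|z^T(w-q)|\lesssim\sigma_z\delta\,m^{3/2}\theta^{2r}/\sqrt N .
\]
The corresponding bound in \cite{LS} is of order $\sigma_zm^2\log N/\sqrt N$.
\end{remark}

When $m$ is too large for tables, the greedy stage can be used alone.

\begin{theorem}\label{thm:linear}
Let Assumption \ref{ass} hold with $N\ge C_0m$, and run only \eqref{eq:greedy}, with $K=\lceil(N/m)^{1/4}\rceil$. This takes $O(Nm)$ operations, and with probability at least $1-2e^{-c\sqrt{mN}}$,
\[
\|Xw-Xq\|_2\le\frac{60\,\sigma\delta m}{\sqrt{\log(N/m)}} .
\]
If $w\neq0$, then outside a further event of probability at most $2^{-m}$,
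\[
\frac{\|Xw-Xq\|_2}{\|Xw\|_2}\lesssim\frac{\delta\sqrt m}{\|w\|_2\sqrt{\log(N/m)}} .
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:greedy}, noting that $\log K\ge\frac14\log(N/m)$ and $N/K^2\ge\frac14\sqrt{mN}$. The factor $2^m$ there is absorbed because $\sqrt{mN}\ge\sqrt{C_0}\,m$. For the relative error use Lemma \ref{lem:gauss}(ii) with $\tau=1/4$.
\end{proof}

We turn to lower bounds. Call a rule \emph{one-pass} if each $q_t$ is a function of $w$ and $X_1,\dots,X_t$. GPFQ is such a rule. The next theorem gives the analogues, under the hypothesis of \cite{LS}, of familiar lower bounds for signs (compare \cite{BS,TMR}).

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, and suppose $\mathrm{dist}(w_t,\Ac)\ge\eps>0$ for all $t$.
\begin{enumerate}
\item[(a)] If $N\ge m\ge16$, every one-pass rule has $\|Xw-Xq\|_2\ge\sigma\eps m/16$ with probability at least $1-Ce^{-cm}$.
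\item[(b)] With probability at least $1-M^{-N}$, all $q\in\Ac^N$ satisfy $\|Xw-Xq\|_2\ge\sigma\eps\sqrt{mN/e}\;M^{-2N/m}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\sigma=1$. For (a), put $b_t=w_t-q_t$ and $y_t=\sum_{i\le t}b_iX_i$. Let $g_t$ be the component of $X_t$ in the direction of $y_{t-1}$, or in a fixed direction if $y_{t-1}=0$. The $g_t$ are independent standard normal variables. The inequality $2|b_tg_t|\|y_{t-1}\|_2\le\frac12b_t^2\|X_t\|_2^2+2g_t^2\|y_{t-1}\|_2^2/\|X_t\|_2^2$ gives
\[
\|y_t\|_2^2\ge\Big(1-\frac{2g_t^2}{\|X_t\|_2^2}\Big)\|y_{t-1}\|_2^2+\frac{\eps^2}2\|X_t\|_2^2 .
\]
Consider the last $n=\lfloor m/16\rfloor\ge m/32$ indices. By Lemma \ref{lem:gauss}(i) and (ii), with probability at least $1-Ce^{-cm}$ each of them has $\|X_t\|_2^2\ge m/2$, and the sum of their $g_t^2$ is at most $2n$. The quantities $2g_t^2/\|X_t\|_2^2$ then sum to at most $1/2$, so every product of the bracketed factors is at least $1/2$. Iterating gives $\|y_N\|_2^2\ge n\eps^2m/8\ge\eps^2m^2/256$.

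For (b), every $q\in\Ac^N$ has $\|w-q\|_2\ge\eps\sqrt N$. Apply Lemma \ref{lem:gauss}(ii) with $\tau=M^{-2N/m}/\sqrt e$ to each of the $M^N$ vectors $X(w-q)$, and take a union bound.
\end{proof}

Our last result concerns the preprocessing cost. Passing from a modular matrix to a Gaussian one, and packing several modular equations into one real equation, are both ideas used in \cite{VV}. We pack with base-$p$ digits.

\begin{theorem}\label{thm:sis}
Let $r\ge6$ and $N\ge(C_0rm)^2$. Put $\ell=\lfloor(r-2)/4\rfloor$ and $n=\ell m$, and let $p\in[N^3,2N^3]$ be prime. Let every entry of $w$ be the midpoint of two consecutive elements of $\Ac$. Suppose some algorithm achieves \eqref{eq:abs} for this $w$ with probability at least $1/2$. Then, given a uniformly random $A\in\{0,\dots,p-1\}^{n\times N}$, one call to that algorithm and $\mathrm{poly}(N)$ further operations find, with probability at least $1/4$, integer vectors $z\ne0$ and $v$ with
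\begin{equation}\label{eq:sis}
Az\equiv v\pmod p,\qquad\|z\|_\infty\le2M,\qquad\|v\|_\infty\le2MN .
\end{equation}
\end{theorem}
\begin{proof}
Index the rows of $A$ by pairs $(i,j)$ with $1\le i\le m$ and $1\le j\le\ell$. Put $s=2mN$, draw independent $g_{it}\sim\Nc(0,1)$ and $U_{it}$ uniform on $[0,1)$, and define
\[
H_{it}:=\lfloor sg_{it}\rfloor+\sum_{j=1}^\ell A_{(i,j),t}\,p^{-j}+p^{-\ell}U_{it}.
\]
The entries of $H$ are independent. Their density is obtained by averaging the $\Nc(0,s^2)$ density $\phi_s$ over each interval between consecutive integers. The oscillations of $\phi_s$ on these intervals sum to $2\phi_s(0)$, so each entry is within total variation distance $\phi_s(0)\le1/(2s)$ of $\Nc(0,s^2)$. Hence $X:=\sigma H/s$ is within distance $1/4$ of the matrix in Assumption \ref{ass}, and the algorithm achieves \eqref{eq:abs} on it with probability at least $1/4$.

In that event let $z=2(w-q)/\delta$. Its entries are odd integers of absolute value at most $2M-3$. Since $\theta\le N^{-1/2}$, $2m^{3/2}\le N$ and $p\le N^4$,
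\[
\|Hz\|_\infty\le s\sqrt m\,\theta^{2r}\le N^{2-r}\le p^{-\ell}.
\]
Now $\lfloor p^jH_{it}\rfloor\equiv A_{(i,j),t}\pmod p$. So $v_{(i,j)}:=\sum_t\lfloor p^jH_{it}\rfloor z_t$ satisfies $Az\equiv v$, and
\[
|v_{(i,j)}|\le p^j|(Hz)_i|+\|z\|_1\le1+(2M-3)N\le2MN.\qedhere
\]
\end{proof}

\begin{remark}
Fix $M$, and let $N\ge(C_0rm)^2$ be polynomial in $rm$. Then \eqref{eq:sis} is the short integer solution problem in normal form, with polynomial parameters, in a dimension $n$ proportional to $rm$. This problem is tied to worst-case lattice problems \cite{MR}, and it is commonly conjectured that no classical finite-precision algorithm solves it in time $2^{o(n)}$. Under that conjecture the cost $2^{O(rm)}$ in Theorem \ref{thm:main} cannot be lowered to $2^{o(rm)}$ in this range of $N$. We make no such claim for other $N$.
\end{remark}

\section{Future Work}

Gaussianity enters the construction of the tables through Lemma \ref{lem:hit}. A version of that lemma for other distributions would be a first step toward higher-order rates in hidden layers. For $m$ much larger than $\log N$, we do not know whether a polynomial-time algorithm can improve on Theorem \ref{thm:linear}. Finally, the constant in the exponent of $2^{O(rm)}$ decides how large an intrinsic dimension could be handled in practice, and its best value is open.

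\section{Proofs: Supporting Lemmata}

This section collects the facts about Gaussian vectors that we use.

\begin{lemma}\label{lem:gauss}
Let $g\sim\Nc(0,I_m)$, $x\ge0$ and $0<\tau\le1$.
\begin{enumerate}
\item[(i)] $\P(\|g\|_2^2\ge x)\le2^{m/2}e^{-x/4}$.
\item[(ii)] $\P(\|g\|_2\le\tau\sqrt m)\le(\tau e^{(1-\tau^2)/2})^m\le(\sqrt e\,\tau)^m$.
\item[(iii)] $\gamma(Q(u,\tau))\ge e^{-\|u\|_2^2/2}(\tau/3)^m$ for every $u\in\R^m$.
\item[(iv)] If $f:\R^m\to\R$ is $1$-Lipschitz, then $\P(f(g)\le\E f(g)-x)\le e^{-x^2/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from Markov's inequality and $\E e^{s\|g\|_2^2}=(1-2s)^{-m/2}$, with $s=1/4$ and $s=(1-\tau^{-2})/2$ respectively. For (iii), symmetry of the cube gives
\[
\gamma(Q(u,\tau))=e^{-\|u\|_2^2/2}\int_{Q(0,\tau)}\cosh\langle u,y\rangle\,d\gamma(y)\ge e^{-\|u\|_2^2/2}\Big(\frac{2\tau}{\sqrt{2\pi e}}\Big)^m .
\]
Part (iv) is the standard Gaussian concentration inequality \cite[Theorem 5.6]{BLM}.
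\end{proof}

\begin{lemma}[Neeman \cite{Ne}]\label{lem:neeman}
Let $Z_1,\dots,Z_n$ be jointly Gaussian centered vectors in $\R^m$ with $\E Z_iZ_j^T=\Gamma_{ij}I_m$, where $\Gamma$ is positive semidefinite, $\Gamma_{ii}=1$ and $\Gamma_{ij}\ge0$. Let $A_1,\dots,A_n\subset\R^m$ be measurable, and let $H_i=\{x:x_1\le\tau_i\}$ be half-spaces with $\gamma(H_i)=\gamma(A_i)$. Then
\[
\P(Z_i\in A_i\text{ for all }i)\le\P(Z_i\in H_i\text{ for all }i).
\]
\end{lemma}

The starting point of \eqref{eq:greedy} depends on the columns that the iteration uses. The next lemma removes this dependence.

\begin{lemma}\label{lem:decouple}
Let $\sigma=1$, and suppose $a\neq0$ and $\rho^2:=\sum_{t\in I}a_t^2/\|a\|_2^2\le1/2$. Let $\P$ be the joint law of $(X_t)_{t\in I}$ and $Xa$, and let $\P'$ be the product of these two marginals. Then $\P(E)\le2^{m/2}\sqrt{\P'(E)}$ for every event $E$.
\end{lemma}
\begin{proof}
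If $\rho=0$ the two laws agree. Otherwise put $V=Xa/\|a\|_2$ and $W=\sum_{t\in I}a_tX_t/(\rho\|a\|_2)$. Both are standard Gaussian vectors. Under $\P$ and given $(X_t)_{t\in I}$, the law of $V$ is $\Nc(\rho W,(1-\rho^2)I_m)$. Integrating first over $V$ and then over $W$ gives
\[
\E'\Big(\frac{d\P}{d\P'}\Big)^2=(1-\rho^4)^{-m/2}\,\E\exp\Big(\frac{\rho^2\|W\|_2^2}{1+\rho^2}\Big)=(1-\rho^2)^{-m}\le2^m .
\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs: Core Lemmata}\label{sec:core}

We first prove the full tradeoff between cost and accuracy, and then the statements it relies on. Lemma \ref{lem:hit} is the hitting estimate for subset sums. Lemmas \ref{lem:attempt} and \ref{lem:build} apply it to one attempt and to the whole preprocessing step. Theorem \ref{thm:greedy} and Lemma \ref{lem:step} treat the greedy stage. In all proofs we rescale so that $\sigma=\delta=1$.

\begin{theorem}\label{thm:tech}
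Let Assumption \ref{ass} hold with $N\ge C_0m$, and let $1024m\le k\le N/24$ and $K=3$. The algorithm of Section \ref{sec:alg} uses $O(3^kN\log N)$ operations to preprocess $X$ and $O(Nm)$ operations per neuron. With probability at least $1-Ce^{-cN}$,
\[
\|Xw-Xq\|_\infty\le\sigma\delta\sqrt k\,\Big(\frac{24k}N\Big)^{k/(100m)} .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:build}, the preprocessing step returns a chain of depth $J$ except with probability $e^{-cN}$. By Theorem \ref{thm:greedy}, and because $C_0$ is large, $\|u_B\|_2\le30m\le\sqrt{km}$ except with probability $2e^{-cN}$. Suppose both events occur. Lemma \ref{lem:lookup} holds for every target of norm at most $\sqrt m$, so it applies to $x=u_B/\sqrt k$ even though $x$ depends on the columns in $R$. The set $F(x)\subset R$ is disjoint from $I$, so no entry is raised twice and $q\in\Ac^N$. Since $2^J>N/(24k)$ and $128\log2<100$,
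\[
\|Xw-Xq\|_\infty=\sqrt k\,\|x-Y_{F(x)}\|_\infty\le\sqrt k\,L^{-J}
=\sqrt k\,(2^{-J})^{k/(128m\log2)}\le\sqrt k\,\Big(\frac{24k}N\Big)^{k/(100m)} .
\]

It remains to count operations. We will see in \eqref{eq:keys} that $|\Lambda|\le e^{k/64}$. Store each table as a tree of depth $m$ that branches on the successive coordinates of the key, with an array of $O(L\sqrt m)$ pointers at each node. The tree can be laid out in $O(|\Lambda|Lm^{3/2})=O(2^k)$ operations, and a key is found in $O(m)$. For each key we store the vector $Y_{T(y)}$, the selection $S$, and pointers to the entries of the helper tables that make up $F(g)$.

The vector $Y_{F(g)}$ is then available in $O(Jm)$ operations, so an attempt costs $O(|\Lambda|2^km(k+J))$. There are at most $N/(2k)$ attempts, and $2e^{1/64}<2.1$. The total is $O(3^kN\log N)$.

For a neuron, the greedy stage costs $O(Nm)$ and \eqref{eq:lookup} costs $O(Jm)$. To list the set $F(x)$ we follow the pointers. This visits each constructed table once and reads $k$ indices there, which takes $O(N)$ operations.
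\end{proof}

\begin{lemma}\label{lem:hit}
Fix a packet and a measurable set $G\subset\R^m$ with $\gamma(G)\ge e^{-k/32}$. The probability that no selection $S$ from the packet has $Y_S\in G$ is at most $e^{-k/32}$.
\end{lemma}
\begin{proof}
We may assume $\gamma(G)<1$. Define $\tau$ by $\gamma\{x:x_1>\tau\}=\gamma(G)$. Since $\gamma\{x:x_1>\sqrt k/4\}\le e^{-k/32}$, we have $\tau\le\sqrt k/4$. The vectors $Y_S$ are jointly Gaussian and centered, with
\[
\E\,Y_SY_{S'}^T=\frac{|S\cap S'|}k\,I_m .
\]
Apply Lemma \ref{lem:neeman} with every $A_i$ equal to the complement of $G$. It bounds the probability in question by $\P(f\le\tau)$, where $f:=\max_S(Y_S)_1$.

Let $\xi_i,\xi_i'$ be the first coordinates of the two columns of $X$ in the $i$th pair. Then
\[
f=\frac1{\sqrt k}\sum_{i=1}^k\max(\xi_i,\xi_i'),\qquad\E f=\sqrt{k/\pi}\ge\sqrt k/2 .
\]
As a maximum of linear functionals of norm one, $f$ is a $1$-Lipschitz function of these $2k$ variables. Lemma \ref{lem:gauss}(iv) gives $\P(f\le\sqrt k/4)\le e^{-k/32}$.
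\end{proof}

\begin{lemma}\label{lem:attempt}
Conditionally on all previously used packets, an attempt at any level fails with probability at most $e^{-k/64}$.
\end{lemma}
\begin{proof}
The conditioning fixes the level and the helper chain, and the columns of the new packet remain independent standard Gaussian vectors. Fix a key $y$. We exhibit a set $G$ with $\gamma(G)\ge L^{-2m}=e^{-k/64}$ such that every selection with $Y_S\in G$ is accepted for $y$.

At level $1$ take $G=Q(y,h_1/2)$. Since $\|y\|_2\le2\sqrt m$, Lemma \ref{lem:gauss}(iii) gives $\gamma(G)\ge(6e^2L)^{-m}\ge L^{-2m}$.

At level $j+1\ge2$ put
\[
\mathcal G:=4h_j\Z^m\cap[-1,1]^m,\qquad Q_g:=Q\big(y-Y_{F(g)},\,h_{j+1}/2\big),\qquad G:=\bigcup_{g\in\mathcal G}Q_g .
\]
Every $g\in\mathcal G$ has $\|g\|_2\le\sqrt m$, so $\|g-Y_{F(g)}\|_\infty\le h_j$ by Lemma \ref{lem:lookup}. For $v\in Q_g$ we therefore have
\[
\|y-v-g\|_\infty\le h_{j+1}/2+h_j<2h_j,\qquad\text{and so}\qquad[y-v]_{4h_j}=g .
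\]
This shows that the cubes $Q_g$ are disjoint, and that a selection with $Y_S\in Q_g$ satisfies \eqref{eq:test}.

The center of $Q_g$ has Euclidean norm at most $2h_j\sqrt m+(1+h_j)\sqrt m\le2\sqrt m$. Also $|\mathcal G|=(2\lfloor1/(4h_j)\rfloor+1)^m\ge(4h_j)^{-m}$. By Lemma \ref{lem:gauss}(iii) and $L\ge e^8$,
\[
\gamma(G)\ge(4h_j)^{-m}e^{-2m}(h_{j+1}/6)^m=(24e^2L)^{-m}\ge L^{-2m}.
\]

By Lemma \ref{lem:hit}, a given key has no suitable selection with probability at most $e^{-k/32}$. Each $z\in\Lambda$ has $\|z\|_1\le2Lm$, so the number of keys is
\begin{equation}\label{eq:keys}
|\Lambda|\le e^{2m}\sum_{z\in\Z^m}e^{-\|z\|_1/L}\le\big(e^2(1+2L)\big)^m\le L^{2m}=e^{k/64}.
\end{equation}
A union bound over the keys completes the proof.
\end{proof}

\begin{lemma}\label{lem:build}
The preprocessing step fails with probability at most $e^{-N/3072}$.
\end{lemma}
\begin{proof}
Let $n_j$ be the number of successful attempts in a completed call of $\textsc{Build}(j)$. Then $n_1=1$ and $n_{j+1}=1+n_1+\dots+n_j$, so $n_j=2^{j-1}$. The preprocessing step is thus complete after $2^J-1$ successful attempts. The number of packets is at least $\lfloor N/(6k)\rfloor\ge2^{J+1}$. If they run out, then at least $2^J$ of the first $2^{J+1}$ packets were used in failed attempts.

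Packets are used in a fixed order. By Lemma \ref{lem:attempt} and successive conditioning, $2^J$ specified packets are all used in failed attempts with probability at most $e^{-2^Jk/64}$. Summing over the choices of these packets bounds the probability of failure by
\[
2^{2^{J+1}}e^{-2^Jk/64}=(4e^{-k/64})^{2^J}\le e^{-2^Jk/128}\le e^{-N/3072},
\]
where we used $k\ge1024$ and $2^J>N/(24k)$.
\end{proof}

\begin{theorem}\label{thm:greedy}
Let Assumption \ref{ass} hold with $\sigma=\delta=1$, let $3\le K\le N/3$, and put $\beta:=30m/\sqrt{\log K}$. Then the iteration \eqref{eq:greedy} satisfies
\[
\P(\|u_B\|_2>\beta)\le2^{m+1}e^{-cN/K^2}.
\]
\end{theorem}
\begin{proof}
If $a=0$ then $u_B=0$. Otherwise the choice of $I$ ensures the hypothesis of Lemma \ref{lem:decouple}. We first work under the law $\P'$ of that lemma, for which $u_0$ is independent of the columns in $I$.

Call step $j$ \emph{good} if $\|u_j\|_2\le\max(\beta,\|u_{j-1}\|_2-\frac14)$. The norms $\|u_j\|_2$ never increase, so a step is automatically good when $\|u_{j-1}\|_2\le\beta$. Together with Lemma \ref{lem:step}, this shows that each step is good with conditional probability at least $1/10$, given $u_0$ and the earlier blocks. The number of good steps therefore stochastically dominates a binomial variable with parameters $B$ and $1/10$. By Chernoff's inequality it exceeds $B/20$ except with probability $e^{-B/80}$.

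If $\|u_B\|_2>\beta$, then every good step has reduced the norm by at least $1/4$, so there were at most $4\|u_0\|_2$ good steps. Now $u_0\sim\Nc(0,\|a\|_2^2I_m)$ with $\|a\|_2^2\le N$, and $B\ge N/(6K)$. Lemma \ref{lem:gauss}(i) gives
\begin{align*}
\P'(\|u_B\|_2>\beta)&\le e^{-B/80}+\P'(\|u_0\|_2>B/80)\\
&\le e^{-B/80}+2^{m/2}e^{-B^2/(25600N)}\le2^{m/2+1}e^{-2cN/K^2}.
\end{align*}
Lemma \ref{lem:decouple} turns this into the stated bound under $\P$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $K\ge3$, let $Z_1,\dots,Z_K$ be independent standard Gaussian vectors in $\R^m$, and let $u\in\R^m$ satisfy $\|u\|_2>\beta=30m/\sqrt{\log K}$. With probability at least $1/10$,
\[
\min_t\|u-Z_t\|_2\le\max\big(\beta,\|u\|_2-\tfrac14\big).
\]
\end{lemma}
\begin{proof}
Put $\nu=\|u\|_2$ and $\lambda=\sqrt{\min(m,\log K)}\ge1$.

Suppose first that $\nu\ge6m/\lambda$. Write $Z_t=g_tu/\nu+Z_t^\perp$, with $Z_t^\perp$ orthogonal to $u$. Then
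\[
\P(\lambda/2\le g_t\le\lambda)\ge\frac{\lambda}{2\sqrt{2\pi}}e^{-\lambda^2/2}\ge\frac1{6\sqrt K}.
\]
So some $g_t$ lies in this interval with probability at least $1-e^{-\sqrt K/6}\ge1/5$. The orthogonal parts are independent of all the $g_t$. By Markov's inequality, the first such $t$ has $\|Z_t^\perp\|_2^2\le2m$ with conditional probability at least $1/2$. For this $t$,
\[
\|u-Z_t\|_2^2=\nu^2-2\nu g_t+g_t^2+\|Z_t^\perp\|_2^2\le\nu^2-\nu\lambda+3m\le\nu^2-\frac{\nu\lambda}2\le\Big(\nu-\frac14\Big)^2 ,
\]
and $\nu\ge6\sqrt m>1/4$.

Suppose now that $\beta<\nu<6m/\lambda$. This forces $\lambda<\frac15\sqrt{\log K}$. Hence $\lambda=\sqrt m$, $\nu<6\sqrt m$, and $x:=(\log K)/m>25$. Every point of the cube $Q(u,x^{-1/2})$ is within distance $\sqrt{m/x}=m/\sqrt{\log K}\le\beta$ of $u$. By Lemma \ref{lem:gauss}(iii), the Gaussian measure of this cube is at least
\[
\exp\big(-m(18+\log3+\tfrac12\log x)\big)\ge e^{-mx}=1/K .
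\]
So some $Z_t$ lies in it with probability at least $1-1/e$.
\end{proof}

\end{document}
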